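# An optimal 1/n normal approximation for conditionally studentized tests with high-rank weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditionally studentized test (COST) checks a parametric regression by splitting the sample and comparing a studentized cross statistic with normal quantiles. The conditional central limit theorem behind such tests gives an error of order $n^{-1/2}$. This paper proves that the null distribution of COST is within $O(1/n)$ of the standard normal law in Kolmogorov distance. We assume a smooth identified model with a bounded number of parameters, subsamples of comparable size, moments of a fixed high order, and a projected weight kernel that stays away from all kernels of a fixed finite rank. The moment order and the rank are large absolute constants that we do not optimize. No Cramér condition is needed, so the data may be discrete, and the bound does not involve the dimension of the predictor. The same bound holds for cross U-statistics under analogous assumptions. The rate cannot be improved under these assumptions, and it can fail for kernels of rank one or two.

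*Keywords:* Berry–Esseen bound; conditional studentization; cross U-statistic; model checking; sample splitting.

## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent observations with common law $P$, where $X_i\in\mathbb R^q$ and $Y_i\in\mathbb R$. For a known function $g$, the hypothesis to be checked is
$$H_0:\quad Y=g(\theta_0,X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad\text{for some }\theta_0\in\Theta\subset\mathbb R^p .$$
Local smoothing tests (Härdle and Mammen, 1993; Zheng, 1996) have normal null limits, but approach them slowly. Global smoothing tests (Bierens, 1982) have limits that depend on $P$. Both kinds are therefore usually calibrated by the bootstrap.

Liang, Wang, Huang and Zhu (2023), hereafter LWHZ, avoid resampling. Their test COST uses one subsample to construct a direction and the other to form a studentized average of residuals in that direction. It has a normal null limit and can detect root-$n$ alternatives. Without estimated parameters, the construction is the cross U-statistic of Kim and Ramdas (2024); see also Shekhar, Kim and Ramdas (2022). Tan, Tang and Zhu (2026) give another recent distribution-free model check.

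The value of these tests depends on the accuracy of the normal quantiles. The usual proof conditions on one subsample and applies a central limit theorem to the other. It gives an error of order $n^{-1/2}$ at best, as in the Berry–Esseen bounds of Kim and Ramdas (2024). LWHZ likewise regard the inverse square root of the subsample size as the rate at which COST reaches its limit.

This paper shows that the null error is of order $1/n$. Suppose that the model is smooth and identified, that $p$ is bounded, that the subsamples have comparable sizes, that enough moments are bounded, and that the projected weight kernel is not close to a kernel of low rank. Then the unmodified COST statistic $\hat V_n$ satisfies
$$\sup_x\big|\Pr(\hat V_n\le x)-\Phi(x)\big|\le C/n. \tag{1.1}$$
Thus COST is second-order accurate, for one-sided as well as two-sided testing. For an ordinary one-sided $t$-test, this accuracy requires a bootstrap or an Edgeworth correction, and these generally fail to deliver it for lattice data. In (1.1) the errors may be skewed and heteroscedastic, all the data may be discrete, and $q$ may exceed $n$. We prove (1.1) for a class of statistics that also contains cross U-statistics. We also show that the rate is optimal and that some rank condition is necessary.

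Three lines of earlier work are closest.

- Edgeworth expansions for studentized and nonlinear statistics (Bhattacharya and Ghosh, 1978; Hall, 1987; Bentkus, Götze and van Zwet, 1997) assume Cramér's condition or a similar smoothness property of the data.
- Bentkus and Götze (1997, 1999) obtained the rate $1/n$ without that condition for quadratic forms and degenerate U-statistics of sufficiently high rank; see also Götze and Zaitsev (2014). Their statistics are exactly quadratic. Studentization and parameter estimation add nonquadratic terms of size $n^{-1/2}$, far above the accuracy sought.
- Klartag and Sodin (2012) obtained the rate $1/n$ for sums with typical random weights, and Puchkin and Ulyanov (2023) used external random weights to improve test statistics. In COST the weights come from the data and may lie on a lattice.

We use the multiplicative inequality of Bentkus and Götze, for which we give a short proof in the form needed here. The main new step is a localization in frequency that lets this inequality tolerate the nonquadratic terms with no loss in the rate.

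Section 2 describes the statistics, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. The regularity conditions are collected in Section 6, and the theorems are proved in the Supplementary Material that follows it.

## 2 Test statistic construction

### 2.1 Notation and parameter estimation

Split the indices into sets $\mathcal N_1,\mathcal N_2$ of sizes $n_1,n_2$, and put $N=\sqrt{n_1}$. Let $\hat\theta_1,\hat\theta_2,\hat\theta$ be least squares estimators over $\Theta$ from the two subsamples and the full sample. For $i\in\mathcal N_a$, let $\hat e_i=Y_i-g(\hat\theta_a,X_i)$. With $\dot g=\partial g/\partial\theta$, write
$$\Sigma=E\{\dot g(\theta_0,X)\dot g(\theta_0,X)^\top\},\qquad \hat\Sigma=\frac1n\sum_{i=1}^n\dot g(\hat\theta,X_i)\dot g(\hat\theta,X_i)^\top .$$
We write $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable. We write $|v|_\ell$ for the $L^\ell(P)$ norm of a possibly random function $v(z)$.

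### 2.2 The test statistic

For a weight function $w(x,x')$, define
$$\hat a(x)=\frac1{\sqrt{n_2}}\sum_{j\in\mathcal N_2}\hat e_jw(x,X_j),\qquad
\hat w_i=\hat a(X_i)-\dot g(\hat\theta,X_i)^\top\hat\Sigma^{-1}\frac1{n_1}\sum_{l\in\mathcal N_1}\dot g(\hat\theta,X_l)\hat a(X_l).$$
The statistic of LWHZ is $\hat V_n=L/D$, where $D\ge0$ and
$$L=\frac1{\sqrt{n_1}}\sum_{i\in\mathcal N_1}\hat e_i\hat a(X_i),\qquad
D^2=\frac1{n_1}\sum_{i\in\mathcal N_1}(\hat e_i\hat w_i)^2-\Big(\frac1{n_1}\sum_{i\in\mathcal N_1}\hat e_i\hat w_i\Big)^2. \tag{2.1}$$
It may be given any value when it is undefined.

Let $\Pi$ be the projection in $L^2(P_X)$ onto the orthogonal complement of the components of $\dot g(\theta_0,\cdot)$. Apply $\Pi$ to both arguments of $w$ to obtain $w'$. The kernel associated with COST is
$$h(z,z')=\varepsilon\varepsilon' w'(x,x'). \tag{2.2}$$

More generally, let $h$ be any kernel with mean zero in each argument. Put $\mu_i=\delta_{Z_i}-P$, $G_a=n_a^{-1/2}\sum_{i\in\mathcal N_a}\mu_i$ and $G=(G_1,G_2)$, and define
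$$f(z)=\int h(z,z')\,dG_2(z'),\qquad \sigma^2=\int f^2\,dP,\qquad \Lambda=\int f\,dG_1 .$$
A *polynomial in $G$* is a finite sum $\sum_{j,k}\int\chi_{jk}\,dG_1^{\otimes j}dG_2^{\otimes k}$ with nonrandom kernels $\chi_{jk}$. The degree of a term is $j+k$, and the polynomial is *odd* if all its terms have odd degree. We study ratios $L/D$ with
$$L=\Lambda+\frac{L_1}{N}+\frac{L_2}{N^2}+\mathrm{rem}_1,\qquad D^2=\sigma^2+\frac{D_1}{N}+\frac{D_2}{N^2}+\mathrm{rem}_2, \tag{2.3}$$
where $L_1,L_2,D_1,D_2$ are polynomials in $G$ and $L_1,D_1$ are odd. Section S.7 shows that COST has this form.

### 2.3 The motivation

The following heuristic explains the rate. For the Student statistic of the variables $f(Z_i)$, $i\in\mathcal N_1$, the formal conditional Edgeworth expansion is
$$\Phi(x)+\frac{\kappa_3}{6N}(2x^2+1)\Phi'(x),\qquad \kappa_3=\sigma^{-3}\int f^3\,dP .$$
The skewness $\kappa_3$ is typically of order one. It is, however, an odd function of $f$, and the law of $f$ is nearly symmetric. So $E\kappa_3$ should be of order $n^{-1/2}$.

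The expansion itself is false if $f(Z)$ lies on a coarse lattice. When $h$ has high rank, $f$ is a random combination of many functions, and a coarse lattice should be unlikely. Most of the proof is devoted to this point.

## 3 Asymptotic properties

### 3.1 The null distribution

The conditions in Section 6 involve an integer $r$, which is both a moment order and a rank, and a single bound $K\ge2$. The results are nonasymptotic, so the law, the model and the weight may change with $n$.

**Theorem 1.** *There are absolute constants $r$ and $\nu$ with the following property. Suppose that $H_0$ holds, together with Condition 1 (comparable subsamples), Condition 2 (high rank) for the kernel (2.2), and Conditions 3–4 (identification, smoothness and moments). Then*
$$\sup_x\big|\Pr(\hat V_n\le x)-\Phi(x)\big|\le K^\nu/n .$$

**Remark 1.** For bounded $K$, the one-sided and two-sided tests have size $\alpha+O(1/n)$, uniformly in the nominal level $\alpha$. The dimension $q$ appears neither in the conditions nor in the bound.

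Theorem 1 follows from a general result.

**Theorem 2.** *There are absolute constants $r$ and $\nu$ with the following property. Under Conditions 1 and 2, and Condition 5 (the expansion (2.3) with moment bounds),*
$$\sup_x\big|\Pr(L/D\le x)-\Phi(x)\big|\le K^\nu/n .$$

### 3.2 Optimality of the rate

**Theorem 3.** *For every $d\ge1$ there are a fixed null law, a one-parameter linear model and a bounded weight such that Conditions 3–4 hold for every $r$ and $h$ has rank $d$. For $n_1=n_2$ and all large $n$, they satisfy*
$$\sup_x\big|\Pr(\hat V_n\le x)-\Phi(x)\big|\ \ge\ c_d\begin{cases}n^{-1/2},&d=1,\\ n^{-1}\log n,&d=2,\\ n^{-1},&d\ge3,\end{cases}$$
*where $c_d>0$.*

**Remark 2.** Taking $d>r$ shows that the rate in Theorem 1 is attained. The cases $d=1,2$ show that nondegeneracy of $h$ alone does not give this rate.

## 4 Examples

In all three examples, $n_1$ and $n_2$ are of the same order.

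**Example 1 (a fixed law).** Fix a model and a null law satisfying Conditions 3–4, with $\Pr(\varepsilon\ne0\mid X)>0$ almost surely. Let $w$ be bounded, continuous and strictly positive definite, for instance $\exp(-\|x-x'\|^2/2)$ or $(1+\|x-x'\|^2)^{-1/2}$. If the support of $X$ has more than $r+2p$ points, then (1.1) holds. This covers binary and count responses.

To check Condition 2, suppose that $h$ has rank at most $r$. Since $w-w'$ has rank at most $2p$, the matrices $(w(X_i,X_j'))$ of order $r+2p+1$, formed from independent copies, are then almost surely singular. By continuity they are singular for all arguments in the support. This contradicts strict positive definiteness.

**Example 2 (high-dimensional predictors).** Let $X$ have independent standardized coordinates with bounded moments of order $2r$, and let $E(\varepsilon^2\mid X)\ge c>0$. Let the model have an intercept, and let the requirements of Conditions 3–4 on $\Theta$, $g$ and $\varepsilon$ hold with a fixed $K$. Take $w=k(\|x-x'\|^2/q)$, where $k'$ and $k''$ are bounded and $k'(2)\ne0$. Then (1.1) holds with one constant for all sufficiently large $q$, including $q\gg n$.

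Indeed, $\hat\theta_2$ is interior with probability $1-O(1/n)$ by Section S.7. In that case $\sum_{\mathcal N_2}\hat e_j=0$, so replacing $w$ by $\sqrt q\{w-k(2)\}$ leaves $\hat V_n$ unchanged. The new weight has a bounded $r$th moment by Rosenthal's inequality. By Taylor's formula, its kernel (2.2) is the sum of
$$-2k'(2)q^{-1/2}\varepsilon\varepsilon'x^\top x',$$
a kernel of rank at most $2p+2$, and a kernel of $L^2$ norm $O(q^{-1/2})$. The displayed kernel has $q$ singular values, each at least $2c|k'(2)|q^{-1/2}$. Hence Condition 2 holds uniformly for large $q$.

**Example 3 (cross U-statistics).** The statistic of Kim and Ramdas (2024) has
$$L=\Lambda,\qquad D^2=\sigma^2+N^{-1}\int f^2\,dG_1-N^{-2}\Lambda^2 .$$
The middle term has degree three. Theorem 2 therefore gives the rate $1/n$ for degenerate kernels that satisfy Condition 2 with a fixed $K$ and have a bounded moment of order $2r$.

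## 5 Discussions

For high-rank weights, sample splitting improves the accuracy of the normal approximation as well as making the limit tractable. The randomness of the estimated direction removes both the skewness error and the lattice error of order $n^{-1/2}$.

The results have three limitations.

1. The constants $r$ and $\nu$ produced by the proof are large. LWHZ obtain convergence, without a rate, under much weaker moment conditions. We do not know whether rank three already suffices for bounded kernels.
2. The bound $K$ grows if $p$ diverges or a bandwidth shrinks. The error is then $n^{-1+o(1)}$ whenever $K=n^{o(1)}$, but our bound does not cover the whole range $p^3\log n=o(n)$ of LWHZ.
3. The theorems concern the unconditional null distribution. They do not remove the loss of power caused by splitting.

## 6 Regularity Conditions

**Condition 1.** $\min(n_1,n_2)\ge n/K$.

**Condition 2.** The singular values $\lambda_1\ge\lambda_2\ge\cdots$ of $h$, as an integral operator on $L^2(P)$, satisfy $\sum_{j>r}\lambda_j^2\ge1/K$.

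**Remark 3.** This sum is the squared $L^2$ distance from $h$ to the kernels of rank at most $r$. No single singular value has to be bounded below. The lower bound in Condition 9 of LWHZ is the case $r=0$.

**Condition 3.** $p\le K$. The set $\Theta$ is compact and convex, has diameter at most $K$, and contains the ball of radius $1/K$ about $\theta_0$. For all $\theta\in\Theta$,
$$E\{g(\theta,X)-g(\theta_0,X)\}^2\ge\|\theta-\theta_0\|^2/K.$$

**Condition 4.** The function $g$ and its partial derivatives in $\theta$ of order at most six are continuous in $\theta$ and bounded on $\Theta$ by a function $F(x)$. The norms $\|F(X)\|_r$, $\|\varepsilon\|_r$ and $\|w(X_1,X_2)\|_r$ are at most $K$.

**Condition 5.** The kernel $h$ has mean zero in each argument, and $\|h(Z_1,Z_2)\|_r\le K$. The expansion (2.3) holds with polynomials of degree at most four, with $L_1$ and $D_1$ odd, and with
$$\Pr(|\mathrm{rem}_1|+|\mathrm{rem}_2|>KN^{-5/2})\le K/n.$$
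For two independent i.i.d. sequences $(Z_i)$ and $(Z_l')$, every kernel of these polynomials satisfies
$$\|\chi_{jk}(Z_{i_1},\dots,Z_{i_j};Z'_{l_1},\dots,Z'_{l_k})\|_r\le K$$
for all choices of indices, repetitions included.

## SUPPLEMENTARY MATERIAL

Sections S.1–S.6 prove Theorem 2. We write $U\lesssim V$ if $U\le K^CV$ for an absolute constant $C$. The integers $\ell$ and $B$ are absolute exponents that may be taken as large as needed. Only finitely many values are used, and $r$ is chosen last, above all moment orders and ranks that occur. We may assume that $N$ exceeds any fixed power of $K$, since otherwise the theorems hold by enlarging $\nu$.

### S.1 Small balls and moments

For a real function $v(z)$ and independent $Z,\bar Z$ with law $P$, let
$$\psi(v)=1-\Big|\int e^{iv}dP\Big|^2=E[1-\cos\{v(Z)-v(\bar Z)\}].$$
Elementary inequalities for the cosine give
$$\psi(u\pm v)\le2\psi(u)+2\psi(v),\qquad \psi(v)\le|v|_2^2,\qquad|\psi(u)-\psi(v)|\le2|u-v|_2 . \tag{S.1}$$
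They also give $\psi(v)\ge|v|_2^2-|v|_4^4$ when $v$ is centered.

Let $M_a$ be the sum of a Poisson($a$) number of independent copies of the signed measure $\delta_Z-\delta_{\bar Z}$. Then
$$E\exp\Big(i\int v\,dM_a\Big)=e^{-a\psi(v)}. \tag{S.2}$$
We write $M_ah$ and $hM_a$ for the integrals of $h$ against $M_a$ in its first and second argument.

**Lemma 1.** *For $y\ge1$, $c\in L^2(P)$ and any nonrandom signs,*
$$\Pr\Big(\Big|c+\sum_{j\le m}\pm h(\cdot,Z_j)\Big|_2\le y\Big)\lesssim(y/\sqrt m)^B,\qquad \Pr(|M_ah|_2\le y)\lesssim(y/\sqrt a)^B .$$

*Proof.* Let $\xi=h(\cdot,Z)-h(\cdot,\bar Z)$. For every subspace $V$ of dimension at most $r$, Condition 2 gives $E\operatorname{dist}(\xi,V)^2\ge2/K$. Also $E|\xi|_2^4\le16K^4$. By the Paley–Zygmund inequality, $\operatorname{dist}(\xi,V)^2\ge1/K$ with probability at least $K^{-10}$.

Call independent copies $\xi_1,\dots,\xi_B$ *spread* if each is at squared distance at least $1/K$ from the span of its predecessors. This event has probability at least $\pi_0=K^{-10B}$.

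Let $\Gamma$ be an independent isonormal Gaussian process on $L^2(P)$, and put $U=E[1-\cos\{\Gamma(\xi)/y\}\mid\Gamma]$. Suppose that $U\le\epsilon^2$. By Markov's inequality, with probability at least $\pi_0/2$ given $\Gamma$, the copies are spread and every $\Gamma(\xi_l)/y$ is within $K^C\epsilon$ of $2\pi\mathbb Z$.

Now condition instead on spread copies. Each $\Gamma(\xi_l)/y$ is normal given its predecessors, with standard deviation at least $1/(y\sqrt K)$. So the probability that all are this close to $2\pi\mathbb Z$ is $\lesssim(y\epsilon)^B$. Fubini's theorem gives $\Pr(U\le\epsilon^2)\lesssim(y\epsilon)^B$, and hence $Ee^{-tU}\lesssim(y/\sqrt t)^B$.

Finally, $1\{|v|_2\le y\}\le e^{1/2}E_\Gamma e^{i\Gamma(v)/y}$. Integrating over the observations first bounds the first probability in the lemma by $e^{1/2}E(1-U)^{m/2}$. With $h$ transposed, it bounds the second by $e^{1/2}Ee^{-aU}$. ∎

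Put $\bar\sigma=(\sigma^2+n^{-2})^{1/2}$. Call a function of $G$ *tame* if it is a polynomial, of bounded degree and with bounded coefficients, in
$$\bar\sigma^{-1},\quad\Lambda,\quad\textstyle\int f^3dP,\quad L_1,\quad L_2,\quad D_1,\quad D_2.$$
For a nonrandom vector $\alpha$ with Euclidean norm $|\alpha|$, let
$$\mu(\alpha)=\Big(\sum_{i\in\mathcal N_1}\alpha_i\mu_i,\ \sum_{j\in\mathcal N_2}\alpha_j\mu_j\Big),$$
and let $\partial_\alpha$ be the derivative in the direction $\mu(\alpha)$. Here $\mathcal N_1$ may be enlarged by one independent observation. Call $\alpha$ *admissible* if $|\alpha_i|\le n_a^{-1/2}$ on $\mathcal N_a$ for $a=1,2$, with equality on at least half of $\mathcal N_2$.

**Lemma 2.** *Let $S=S_1e^{iS_2}$, where $S_1,S_2$ are real and tame. For admissible $\alpha$ and $0\le k\le3$,*
$$\|\partial_{\beta_1}\cdots\partial_{\beta_k}S(\mu(\alpha))\|_\ell\lesssim|\beta_1|\cdots|\beta_k| .$$
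*If $S$ is an odd function, then $|ES(G)|\lesssim1/N$.*

*Proof.* Integrating a kernel against measures $\sum_i\beta_{li}\mu_i$, $l=1,\dots,k$, gives
$$\sum_{i_1,\dots,i_k}\beta_{1i_1}\cdots\beta_{ki_k}\,\tilde\chi(Z_{i_1},\dots,Z_{i_k}),$$
where $\tilde\chi$ is centered in each argument. Expand an even power of this sum. A term has mean zero if some index occurs only once. Every other expectation of a product of kernels is $\lesssim1$ by Hölder's inequality.

Group the terms by their pattern of equal indices. For two or more vectors, $\sum_i\prod_l|\beta_{li}|\le\prod_l|\beta_l|$. Therefore the displayed sum has $L^\ell$ norm $\lesssim\prod_l|\beta_l|$.

At an admissible point, Lemma 1 gives $\Pr(\sigma\le\epsilon)\lesssim(\epsilon+1/N)^B$. Since $\bar\sigma\ge1/n$, taking $B>2\ell$ gives $\|\bar\sigma^{-1}\|_\ell\lesssim1$. The first assertion follows from the chain rule and Hölder's inequality.

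For the second, pass from $G$ to $-G$ by reversing one $\mu_i$ at a time, as in Lindeberg's method. At each step, expand about the point at which $\mu_i$ has coefficient zero. The terms of orders zero and two cancel, the term of order one has mean zero, and the remainder is $\lesssim N^{-3}$ in mean. Thus $2|ES(G)|\lesssim nN^{-3}\lesssim1/N$. ∎

The same moment bound and Jensen's inequality give $\||f|_4\|_\ell\lesssim1$. Conditioning on the Poisson count, they also give $\||M_ah|_4\|_\ell\lesssim\sqrt a$ for $a\ge1$. The event
$$\mathcal E=\{\sigma\ge N^{-1/100},\ |f|_4\le N^{1/100}\}$$
depends only on the second subsample, and $\Pr(\mathcal E^c)\lesssim N^{-3}$. On $\mathcal E$ we have $\sigma\ge\bar\sigma/2$, so $\|1_{\mathcal E}/\sigma\|_\ell\lesssim1$.

### S.2 Reduction to a Fourier integral

Fix $x$. All bounds below are uniform in $x$. Define the tame function $R=R_1+R_2/N$ by
$$R_1=L_1-\frac{\Lambda D_1}{2\bar\sigma^2},\qquad R_2=L_2-\frac{L_1D_1+\Lambda D_2}{2\bar\sigma^2}+\frac{3\Lambda D_1^2}{8\bar\sigma^4},$$
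and put
$$\Xi=\sum_{i\in\mathcal N_1}f(Z_i)-Nx\sigma+R .$$
The function $R_1$ is odd. Given the second subsample, $R$ is a polynomial of degree at most seven in $G_1$.

Outside an event of probability $\lesssim1/n$, the event $\mathcal E$ holds, the remainders in (2.3) are at most $KN^{-5/2}$, and $\Lambda,L_j,D_j$ are at most $N^{1/100}$ in modulus. Expanding $(D^2/\sigma^2)^{-1/2}$ to second order then gives
$$|N\sigma(L/D-x)-\Xi|\le1/N. \tag{S.3}$$

Let $\varrho$ be an even probability density whose Fourier transform lies in $C_c^\infty(-1,1)$, and put $H_0(u)=\int_u^\infty\varrho$. Let $H_1(u)=1$ for $|u|\le1$ and $H_1(u)=H_0(|u|)$ otherwise. Then $H_1*\varrho\ge H_1\int_0^1\varrho$. For a large absolute $C$, the bounded functions $H_\pm=H_0\pm CH_1*\varrho$ therefore satisfy
$$H_-\le1_{(-\infty,-1]},\qquad H_+\ge1_{(-\infty,1]}.$$
By (S.3), it suffices to prove $|EH(N\Xi)-\Phi(x)|\lesssim N^{-2}$ for $H=H_\pm$.

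Fourier inversion gives
$$EH(N\Xi)=\frac12+\mathrm{p.v.}\int Ee^{is\Xi}\,\omega(s/N)\,\frac{ds}{s}, \tag{S.4}$$
where $\omega\in C_c^\infty(-1,1)$ is fixed and $\omega(0)=i/(2\pi)$.

Choose an even $\zeta\in C_c^\infty(-1,1)$ that equals one on $[-1/3,1/3]$ and satisfies $\sum_{k\in\mathbb Z}\zeta(s-k)=1$. We split (S.4) into three parts.

- The *low part* consists of the constant $1/2$ and the integral with cutoff $\zeta(N^{3/4}s)$.
- The *high part* is the sum of the integrals $I_k$ with cutoffs $\zeta(s-k)$, over $N^{1/2}\le|k|\le N+1$.
- The *middle part* is the rest. Its integrand is supported in $N^{-3/4}/3\le|s|\le N^{1/2}+1$.

### S.3 The low part

Before expectations are taken, the low part is a convolution of $H(N\cdot)$ with a kernel of bounded $L^1$ norm. So $\mathcal E^c$ contributes $\lesssim N^{-3}$.

Work on $\mathcal E$, and let $E_1$ denote expectation given the second subsample. Put
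$$\eta=f/\sigma,\qquad W=\Lambda/\sigma,\qquad Q=R/\sigma,\qquad y=sN\sigma,\qquad\kappa_j=\textstyle\int\eta^j\,dP .$$
Then $s\Xi=y(W-x+Q/N)$, $|y|\le N^{0.26}$ and $\kappa_3^2\le\kappa_4\le N^{0.08}$. For $\varphi=\int e^{iy\eta/N}dP$,
$$n_1\log\varphi=-\frac{y^2}{2}+\frac{\kappa_3(iy)^3}{6N}+O\Big(\frac{\kappa_4y^4}{N^2}\Big), \tag{S.5}$$
and the last two terms are bounded.

The variable $Q$ is symmetric in the first subsample and has Hoeffding order at most seven. Let $Q_j$ be its Hoeffding component on $Z_1,\dots,Z_j$, taking $\mathcal N_1=\{1,\dots,n_1\}$. Orthogonality gives $\binom{n_1}{j}E_1Q_j^2\le E_1Q^2$. Degeneracy gives
$$E_1(Qe^{iyW})=\sum_{j=0}^7\binom{n_1}{j}\varphi^{n_1-j}E_1\Big[Q_j\prod_{l\le j}\{e^{iy\eta(Z_l)/N}-1\}\Big].$$
Replacing each factor by $iy\eta(Z_l)/N$ changes the product by at most $j\kappa_4^{1/2}(|y|/N)^{j+1}$ in conditional $L^2$. With (S.5), this yields
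$$E_1(Qe^{iyW})=e^{-y^2/2}\sum_{j=0}^7b_j(iy)^j+O\{\kappa_4(E_1Q^2)^{1/2}N^{-1}e^{-y^2/4}\}. \tag{S.6}$$
Here $b_j=\binom{n_1}{j}N^{-j}E_1\{Q_j\eta(Z_1)\cdots\eta(Z_j)\}$ does not depend on $x$ or $y$, and $b_j^2\le E_1Q^2$. The same argument applied to $Q^2$ gives $|E_1(Q^2e^{iyW})|\le C(E_1Q^4)^{1/2}e^{-y^2/4}$.

Expanding $e^{iyQ/N}$ to second order, we obtain
$$E_1e^{iy(W+Q/N)}=e^{-y^2/2}\Big[1+\frac1N\Big\{\frac{\kappa_3}{6}(iy)^3+\sum_{j=0}^7b_j(iy)^{j+1}\Big\}\Big]+\mathrm{err},$$
where
$$|\mathrm{err}|\le C\kappa_4(1+E_1Q^4)\big(N^{-2}|y|e^{-y^2/5}+N^{-3}|y|^3\big).$$
Integrated against $dy/|y|$, this error contributes $\lesssim N^{-2}$ in mean.

In the main term, replace $\omega(s/N)\zeta(N^{3/4}s)$ by $\omega(0)$. Their difference is at most $C|y|/(N^2\sigma)+C\,1\{|y|\ge N^{0.24}/3\}$, so this also costs $\lesssim N^{-2}$. By Fourier inversion, the low part equals
$$\Phi(x)+\frac1N\Big\{-\frac{E(1_{\mathcal E}\kappa_3)}6\Phi'''(x)+\sum_{j=0}^7(-1)^{j+1}E(1_{\mathcal E}b_j)\Phi^{(j+1)}(x)\Big\}$$
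up to an error $\lesssim N^{-2}$.

Since $\Lambda$ and $\bar\sigma$ are even in $G$, the functions $\bar\sigma^{-3}\int f^3dP$ and $\bar\sigma^{-1}R_1e^{iy\Lambda/\bar\sigma}$ are odd. For $y=0,1,\dots,7$, their means are $\lesssim1/N$ by Lemma 2. Inserting $1_{\mathcal E}$, replacing $\bar\sigma$ by $\sigma$ and replacing $R_1$ by $R$ changes these means by $\lesssim1/N$. Hence $|E(1_{\mathcal E}\kappa_3)|\lesssim1/N$ and $|E(1_{\mathcal E}Qe^{iyW})|\lesssim1/N$.

Use (S.6) at these eight values of $y$ and invert the Vandermonde matrix. This gives $|E(1_{\mathcal E}b_j)|\lesssim1/N$. Thus the low part differs from $\Phi(x)$ by $\lesssim N^{-2}$.

### S.4 A bilinear characteristic function

For independent $M_a$ and $M_b'$, (S.2) shows that
$$\Psi_{a,b}(\tau):=E\exp\Big(i\tau\iint h\,dM_a\,dM_b'\Big)=Ee^{-b\psi(\tau M_ah)}=Ee^{-a\psi(\tau hM_b')}.$$
Part (a) of the next lemma is a version of the Bentkus–Götze multiplicative inequality.

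**Lemma 3.**

*(a) $\Psi_{a,b}(\tau)\Psi_{a,b}(\tau')\le\Psi_{a/2,b/2}(\tau-\tau')$.*

*(b) If $A\ge1$, $a\ge A^2$ and $A^3/b\le a\tau^2\le A^{-7}$, then $\Psi_{a,b}(\tau)\lesssim A^{-B}$.*

*Proof.* (a) Let $u,u'$ be independent copies of $M_ah$, and let $v=hM'_{b/2}$. By (S.1) and (S.2), the left side is at most
$$Ee^{-(b/2)\psi(\tau u+\tau'u')}=Ee^{-a\psi(\tau v)-a\psi(\tau'v)}\le Ee^{-(a/2)\psi((\tau-\tau')v)} .$$

(b) We may assume $A\ge2$. By Lemma 1 and Markov's inequality, $|u|_2\ge\sqrt a/A$ and $|u|_4\le A\sqrt a$ outside an event of probability $\lesssim A^{-B}$. When both hold,
$$\psi(\tau u)\ge a\tau^2A^{-2}(1-a\tau^2A^6)\ge A/(2b).$$
So $\Psi_{a,b}(\tau)\lesssim A^{-B}+e^{-A/2}$. ∎

### S.5 Block estimates

As in Bickel, Götze and van Zwet (1986), we condition on all but a block of observations. Let $I\subset\mathcal N_1$ have size $m$, where $2\le m\le n_1/2$, and let $E_I$ integrate over this block.

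Expand $R$ about the point obtained from $G$ by deleting the terms indexed by $I$:
$$R=R_0+N^{-1}\sum_{i\in I}u(Z_i)+\rho .$$
Here $u(z)$ is the derivative at that point in the direction $(\delta_z-P,0)$. Lemma 2 gives $\||u|_2\|_\ell\lesssim1$ and $\|\rho\|_\ell\lesssim m/N^2$. Thus
$$\Xi=\Xi_0+\sum_{i\in I}v(Z_i)+\rho,\qquad v=f+\frac uN,\qquad\Xi_0=\sum_{i\in\mathcal N_1\setminus I}f(Z_i)-Nx\sigma+R_0 .$$
Neither $v$ nor $\Xi_0$ depends on the block. Put
$$\varphi_v(s)=\int e^{isv}dP,\qquad\gamma(s)=e^{-m\psi(sv)/2}.$$
Then $|\varphi_v(s)|^{m-j}\le e^{j/2}\gamma(s)$ for $0\le j\le m$.

**Lemma 4.**

*(a) For every integer $1\le b\le n_2/2$,*
$$E\gamma(s)\lesssim\Psi_{m/4,b/2}(s/\sqrt{n_2})+(|s|\sqrt{mb}/N^2)^B .$$

*(b) If $|s|m\le N^2$, then*
$$\big|Ee^{is\Xi}-E\{e^{is\Xi_0}\varphi_v(s)^m\}\big|\lesssim m^{15}|s|N^{-2}\{E\gamma(s)\}^{1/2}+(|s|m/N^2)^3 .$$

*(c) If $|s|\le2N$, then*
$$E\Big\{1_{\mathcal E}\frac{(1+|v|_2^2)\gamma(s)}{1+\Xi_0^2}\Big\}\lesssim\frac mN\{E\gamma(s)\}^{1/4}.$$

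*Proof.* (a) Take $J\subset\mathcal N_2$ of size $b$. Define $u^J$ as $u$ was defined, with the terms indexed by $J$ also deleted. With $\tau=s/\sqrt{n_2}$,
$$sv=c+\tau\sum_{j\in J}h(\cdot,Z_j)+\Delta,\qquad\Delta=\frac sN(u-u^J),$$
where the function $c$ does not depend on the observations in $J$.

Lemma 2 and Jensen's inequality give $\||\Delta|_2\|_\ell\lesssim|s|\sqrt b/N^2$. So $m|\Delta|_2^2\le1$ outside an event of probability $\lesssim(|s|\sqrt{mb}/N^2)^B$. When this inequality holds, (S.1) gives
$$\gamma(s)\le e^{1/2}\exp\Big\{-\frac m4\psi\Big(c+\tau\sum_{j\in J}h(\cdot,Z_j)\Big)\Big\}.$$
Represent the exponential by (S.2) and integrate over the observations in $J$ first. The function $c$ contributes a factor of modulus one. The mean of the exponential is therefore at most
$$E\Big|\int e^{i\tau M_{m/4}h}\,dP\Big|^b\le\Psi_{m/4,b/2}(\tau).$$

(b) Use $e^{is\rho}=1+is\rho-s^2\rho^2/2+O(|s\rho|^3)$. For $j=1,2$, the Hoeffding decomposition of $\rho^j$ in the block has $O(m^{14})$ terms. Each involves at most fourteen observations and has conditional $L^2$ norm at most that of $\rho^j$. Integrating over the other observations in the block gives
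$$\big|E_I\{\rho^je^{is\sum_Iv(Z_i)}\}\big|\le Cm^{14}(E_I\rho^{2j})^{1/2}\gamma(s).$$
Now use the Cauchy–Schwarz inequality, $\gamma\le1$ and the moment bound for $\rho$.

(c) The argument is a weighted form of the Stein concentration method used by Chen and Shao (2007). Fix $i\in\mathcal N_1\setminus I$. A star indicates that $Z_i$ has been replaced by an independent copy $Z_i^*$. Put $U=f(Z_i)-f(Z_i^*)$. For all real $t$,
$$U\{\arctan t-\arctan(t-U)\}\ge\frac{U^2}{2(1+U^2)(1+t^2)} .$$
Let $E^*$ integrate over $Z_i^*$, and write $c=f(Z_i)$. By the Cauchy–Schwarz inequality,
$$E^*\frac{U^2}{1+U^2}\ge\frac{(E^*U^2)^2}{E^*(U^2+U^4)}\ge\frac{c^4+\sigma^4}{1+16c^4+16|f|_4^4}\ge\frac{\sigma^4}{1+16|f|_4^4}.$$
Define
$$\Omega=2\cdot1_{\mathcal E}\,\sigma^{-4}(1+16|f|_4^4)(1+|v|_2^2)\gamma(s).$$
The expectation in (c) is then at most
$$E\big[\Omega U\{\arctan\Xi_0-\arctan(\Xi_0-U)\}\big]. \tag{S.7}$$

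By Lemma 2, $R_0-R_0^*$ and $|u-u^*|_2$ have $L^\ell$ norms $\lesssim1/N$. By (S.1),
$$|\gamma-\gamma^*|\le(\gamma+\gamma^*)\,m|s|\,|u-u^*|_2/N .$$
Hölder's inequality therefore gives
$$\|\Omega\|_2\lesssim(E\gamma)^{1/4},\qquad\|\Omega-\Omega^*\|_2\lesssim(m/N)(E\gamma)^{1/4}.$$
Since $\Xi_0-U=\Xi_0^*+R_0-R_0^*$, we may replace $\Omega\arctan(\Xi_0-U)$ in (S.7) by $\Omega^*\arctan\Xi_0^*$ at a cost $\lesssim(m/N)(E\gamma)^{1/4}$.

The pair $(Z_i,Z_i^*)$ is exchangeable, $f$ is centered, and $\Omega$ and $\Xi_0$ are symmetric in $\mathcal N_1\setminus I$. The resulting expression therefore equals
$$2E\{f(Z_i)\,\Omega\arctan\Xi_0\}=\frac2{n_1-m}E\Big\{\Omega\arctan\Xi_0\sum_{l\in\mathcal N_1\setminus I}f(Z_l)\Big\}.$$
Its modulus is $\lesssim\|\Omega\|_2/N$ by the Cauchy–Schwarz inequality. ∎

### S.6 The middle and high parts

*The middle part.* For $N^{-3/4}/3\le|s|\le N^{1/2}+1$, take
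$$A=N^{1/20},\qquad m=\lceil A^4\max(1,s^{-2})\rceil,\qquad b=\lfloor n_2/2\rfloor .$$
Then $m\lesssim N^{1.7}$, $|s|m/N^2\lesssim N^{-1.05}$ and $|s|\sqrt{mb}/N^2\lesssim N^{-0.4}$.

With $a=m/4$ and $\tau=s/\sqrt{n_2}$, we have $a\ge A^2$, $a\tau^2b/2\ge A^3$ and $a\tau^2\lesssim N^{-0.8}$. Hence Lemma 3(b) applies to $\Psi_{m/4,b/2}$, and Lemma 4(a) gives $E\gamma(s)\lesssim N^{-B/20}$. For large $B$, Lemma 4(b) yields $|Ee^{is\Xi}|\lesssim N^{-3}$. The middle part is therefore $\lesssim N^{-3}\log N$.

*One high-frequency window.* The function $\zeta_k(s)=\zeta(s-k)\omega(s/N)/s$ and its first two derivatives are $O(1/|k|)$. Two integrations by parts give
$$\Big|\int\zeta_k(s)e^{is\Xi_0}\varphi_v(s)^m\,ds\Big|\le\frac{Cm^2}{|k|}\int_{k-1}^{k+1}\frac{(1+|v|_2^2)\gamma(s)}{1+\Xi_0^2}\,ds .$$
Use this bound on $\mathcal E$ and the trivial bound $C/|k|$ on $\mathcal E^c$. By Lemma 4(b) and (c), for every $2\le m\le8N^{1/10}$,
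$$|I_k|\lesssim\frac1{N|k|}\Big[m^{15}\sup_{|s-k|\le1}\{E\gamma(s)\}^{1/4}+N^{-3/2}\Big]. \tag{S.8}$$
The block size may be chosen separately for each $k$.

*Summing the windows.* Let $A$ range over the powers of two in $[1,N^{1/20}]$. Take $m=8A^2$ and $b=\lfloor n_2/(2A^4)\rfloor$, and write
$$\Psi_A(s)=\Psi_{2A^2,b/2}(s/\sqrt{n_2}).$$
Lemma 4(a) gives $E\gamma(s)\lesssim\Psi_A(s)+A^{-240}$ for $|s|\le2N$. By both parts of Lemma 3, there is $C_0\lesssim1$ such that
$$\Psi_A(s)\Psi_A(s')\le C_0^2A^{-480}\qquad\text{if }\ 4A^3\le|s-s'|\le\sqrt{n_2}\,A^{-5}. \tag{S.9}$$

Call $s$ *exceptional* if $\Psi_A(s)>C_0A^{-240}$. Let $\mathcal K_A$ be the set of integers $k$ with $N^{1/2}\le|k|\le N+1$ that lie within distance one of an exceptional point.

By (S.9), the exceptional points in any interval of length $\sqrt{n_2}A^{-5}$ have diameter at most $4A^3$. Hence $\#\mathcal K_A\lesssim A^8$.

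Taking $s'=0$ in (S.9), and using $\Psi_A\le\Psi_A^{1/2}$, shows that no $s$ with $4A^3\le|s|\le\sqrt{n_2}A^{-5}$ is exceptional. Since $N^{1/2}-1>4A^3$, every $k\in\mathcal K_A$ satisfies $1/|k|\lesssim A^5/N$. Thus
$$\sum_{k\in\mathcal K_A}\frac1{|k|}\lesssim\frac{A^{13}}N .$$

For $k\notin\mathcal K_A$, (S.8) gives $|I_k|\lesssim A^{-30}/(N|k|)$. When $A=1$, this bound holds for every $k$, because $\gamma\le1$.

If $k$ belongs to no $\mathcal K_A$, use the bound at the largest $A$. Otherwise, let $A$ be the smallest value with $k\in\mathcal K_A$, and use the bound at $\max(A/2,1)$. We obtain
$$\sum_k|I_k|\lesssim N^{-5/2}\log N+\sum_A\frac{A^{-30}}N\cdot\frac{A^{13}}N\lesssim N^{-2}.$$
Together with the bounds for the low and middle parts, this proves Theorem 2. ∎

### S.7 Proof of Theorem 1

We verify Condition 5, with $K$ replaced by a fixed power of $K$. Let $P_1,P_2,P_0$ be the empirical laws of the two subsamples and the full sample. Put $\hat\theta_0=\hat\theta$ and $\Delta_a=\hat\theta_a-\theta_0$. Each $N(P_a-P)$ is a linear combination of $G_1$ and $G_2$ with coefficients $\lesssim1$. Condition 3 implies $\Sigma\succeq K^{-1}I_p$.

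*Localization.* Suppose that functions $t_\theta$ satisfy $|t_\theta-t_{\theta'}|\le\|\theta-\theta'\|F_0$. Theorem 2.14.1 of van der Vaart and Wellner (1996), with the covering numbers of a Euclidean ball, gives for $\ell\ge2$
$$\Big\|\sup_\theta|(P_a-P)(t_\theta-t_{\theta_0})|\Big\|_\ell\le C_\ell\sqrt{p/n_a}\,\operatorname{diam}(\Theta)\,\|F_0(Z)\|_\ell ,$$
where $n_0=n$. For the squared loss, we may take $F_0\lesssim(|\varepsilon|+F)^2$. Condition 3 then shows that $\|\Delta_a\|^2$ has $L^\ell$ norm $\lesssim1/N$.

Let $U_\theta=\{y-g(\theta,x)\}\dot g(\theta,x)$, and let $U^{(j)}$ be its $j$th derivative at $\theta_0$. Then $PU^{(0)}=0$ and $PU^{(1)}=-\Sigma$. Let $\mathcal A$ be the event that, for $a=0,1,2$,

- $\Delta_a$, $(P_a-P)U^{(1)}$ and $(P_a-P)\dot g(\theta_0,\cdot)\dot g(\theta_0,\cdot)^\top$ have norm at most $N^{-1/4}$;
- $P_a(|\varepsilon|+F)^2\le8K^2$.

Markov's inequality gives $\Pr(\mathcal A^c)\lesssim1/n$. On $\mathcal A$, the estimators are interior and $\|\hat\Sigma^{-1}\|\le2K$.

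*Expansions.* Call a random variable *expandable* if on $\mathcal A$ it equals
$$\sum_{k=0}^4N^{-k}S_k(G)+N^{-5}S_5 ,$$
where $\|1_{\mathcal A}S_5\|_\ell\lesssim1$ and $S_k$ is a homogeneous polynomial of degree $k$. The kernels of $S_k$ must have $L^\ell$ norms $\lesssim1$ in the sense of Condition 5. Sums of $\lesssim1$ expandable variables are expandable. So are products of boundedly many, by Hölder's inequality and the moment bound in the proof of Lemma 2.

On $\mathcal A$, Taylor expansion of the equation $P_aU_{\hat\theta_a}=0$ gives
$$\Delta_a=\Sigma^{-1}\Big\{(P_a-P)U^{(0)}+(P_a-P)U^{(1)}\Delta_a+\sum_{j=2}^4\frac{P_aU^{(j)}[\Delta_a^{\otimes j}]}{j!}\Big\}+\mathrm{rem},$$
with $\|\mathrm{rem}\|\lesssim\|\Delta_a\|^5$. The terms after the first have total norm at most $\|\Delta_a\|/2$. Hence $1_{\mathcal A}\Delta_a$ has $L^\ell$ norm $\lesssim1/N$. Substituting an expansion of $\Delta_a$ into the right side produces an expansion of one higher order. After four steps, the coordinates of $\Delta_a$ are expandable. Their constant term is zero and their linear term is $\Sigma^{-1}(P_a-P)(\varepsilon\dot g)$.

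Next consider an average of a bounded number of factors $w$, $y-g$ and $\dot g$ multiplied together, with parameters set to the estimators. The average may be taken under $P_0$, $P_1$, $P_1\otimes P_2$ or $P_1\otimes P_2\otimes P_2$, and each factor $w$ links the two subsamples. Expand to order four in the $\Delta_a$ and write $P_a=P+(P_a-P)$. Condition 4 shows that the average is expandable.

In particular, the entries of $\hat\Sigma$ are expandable. So are those of $\hat\Sigma^{-1}$, by the resolvent identity iterated five times. By (2.1), $L/\sqrt{n_1n_2}$ and $D^2/n_2$ are polynomials of bounded degree in these quantities, with $\lesssim1$ terms. They too are expandable.

*Leading terms.* For a function $c(x)$, the expansion of $\int\{y-g(\hat\theta_a,x)\}c(x)\,dP_a$ has constant term zero and linear term $\int\varepsilon\,\Pi c\,d(P_a-P)$. Apply this in each argument of $w$. The expansion of $L/\sqrt{n_1n_2}$ then starts at degree two, with the term $\Lambda/\sqrt{n_1n_2}$.

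Likewise, viewed as a function of $z=Z_i$, the quantity $\hat e_i\hat w_i/\sqrt{n_2}$ has constant term zero and linear term $f(z)/\sqrt{n_2}$. Since $Pf=0$, the expansion of $D^2/n_2$ starts at degree two, with the term $\sigma^2/n_2$.

Multiplying by $\sqrt{n_1n_2}$ and $n_2$ gives (2.3). The polynomials $L_1,D_1$ are homogeneous of degree three, and $L_2,D_2$ are homogeneous of degree four. On $\mathcal A$, the remainders have $L^\ell$ norm $\lesssim N^{-3}$. Markov's inequality completes the verification of Condition 5, and Theorem 2 applies. ∎

### S.8 Proof of Theorem 3

Let $\Pr(X=0)=1/2$ and $\Pr(X=j)=1/(2d)$ for $j=1,\dots,d$. Let $\varepsilon$ be an independent symmetric sign, and take
$$g(\theta,x)=\theta\,1\{x=0\},\qquad\Theta=[-2,2],\qquad\theta_0=0,\qquad w(x,x')=1\{x=x'\ne0\}.$$
Conditions 3–4 hold. Since $\dot g\,w=0$, we have $w'=w$, and $h$ has $d$ nonzero singular values, each equal to $1/(2d)$.

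Put $\xi_i=(\varepsilon_i1\{X_i=j\})_{j\le d}$, $S=\sum_{\mathcal N_1}\xi_i$ and $S'=\sum_{\mathcal N_2}\xi_i$. Then $S$ and $S'$ are independent lazy simple random walks on $\mathbb Z^d$. The statistic $\hat V_n$ is the Student statistic of the variables $\xi_i^\top S'$, $i\in\mathcal N_1$. On $\{S'\ne0\}$, it is undefined with exponentially small probability. Hence
$$\Pr(\hat V_n=0)\ge\Pr(S^\top S'=0,\ S'\ne0)-O(e^{-cn}).$$
The Kolmogorov distance from $\Phi$ is at least half of this atom.

For $d=1$, the local limit theorem gives $\Pr(S=0)\Pr(S'\ne0)\ge cn^{-1/2}$.

For $d=2$, the local limit theorem gives each lattice point of norm at most $\sqrt n$ a probability of at least $c/n$. For a primitive vector $a$ with positive coordinates, let $a^\perp$ be its rotation by a right angle. The pairs $(ja,la^\perp)$ with $1\le j,l\le\sqrt n/\|a\|$ are distinct and orthogonal. Primitive vectors have positive density, so the number of these pairs is at least
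$$cn\sum_{\|a\|\le\sqrt n}\|a\|^{-2}\ge c'n\log n.$$
This gives the lower bound of order $n^{-1}\log n$.

For $d\ge3$, the characteristic function of $\xi_i$ is nonnegative, and so is that of the integer-valued variable $S^\top S'$. Its largest atom is therefore at zero. Its variance is $O(n^2)$, so Chebyshev's inequality gives $\Pr(S^\top S'=0)\ge c/n$. Finally, $\Pr(S'=0)=O(n^{-3/2})$. ∎

## References

Bentkus, V. and Götze, F. (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. *Probab. Theory Related Fields* 109, 367–416.

Bentkus, V. and Götze, F. (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *Ann. Probab.* 27, 454–521.

Bentkus, V., Götze, F. and van Zwet, W. R. (1997). An Edgeworth expansion for symmetric statistics. *Ann. Statist.* 25, 851–896.

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6, 434–451.

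Bickel, P. J., Götze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for U-statistics of degree two. *Ann. Statist.* 14, 1463–1484.

Bierens, H. J. (1982). Consistent model specification tests. *J. Econometrics* 20, 105–134.

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

Götze, F. and Zaitsev, A. Yu. (2014). Explicit rates of approximation in the CLT for quadratic forms. *Ann. Probab.* 42, 354–397.

Hall, P. (1987). Edgeworth expansion for Student's t statistic under minimal moment conditions. *Ann. Probab.* 15, 920–931.

Härdle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* 21, 1926–1947.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30, 683–711.

Klartag, B. and Sodin, S. (2012). Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56, 403–419.

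Liang, F., Wang, C., Huang, J. and Zhu, L. (2023). The conditionally studentized test for high-dimensional parametric regressions. arXiv:2303.02840.

Puchkin, N. and Ulyanov, V. (2023). Inference via randomized test statistics. *Ann. Inst. Henri Poincaré Probab. Stat.* 59, 1508–1529.

Shekhar, S., Kim, I. and Ramdas, A. (2022). A permutation-free kernel two-sample test. *Advances in Neural Information Processing Systems* 35.

Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and p-value combination. arXiv:2601.00541.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* 75, 263–289.
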